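# THE COST OF A FIXED SAMPLE SIZE IN SIMULATED ANNEALING WITH CONSTANT TEMPERATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the constant temperature annealing method of Alrefaei and Andradóttir when the number $K$ of observations per estimate does not grow. The feasible set has $n$ elements and the candidate distribution is symmetric. For nondegenerate light-tailed noise with the same law at every state, the method converges for all objective functions if and only if candidates are drawn uniformly from all other states. For uniform candidates on a regular graph with independence number $\alpha$, the limiting error is $O(\eta\,\alpha\log(en/\alpha))$, provided $\eta\log(en/\alpha)$ is at most a small constant times the temperature $T$. Here $\eta$ is a noise level, equal to $\sigma^2/(KT)$ for normal noise. Ring neighborhoods attain this bound up to a constant factor.

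## 1 INTRODUCTION

Let $\mathcal S$ be a set with $n\ge2$ elements. We wish to solve

$$\min_{x\in\mathcal S}f(x),\qquad f(x)=E[h(x,Y_x)],\tag{1}$$

when the only access to $f$ is through simulated copies of $h(x,Y_x)$.

Alrefaei and Andradóttir (1995, 1999) run simulated annealing at a constant temperature, replace function values in iteration $m$ by averages of $K_m$ observations, and report the most visited state. Their convergence theorem requires $K_m\to\infty$. Their 1995 experiments, however, favor few observations, together with wide neighborhoods and a low temperature. This raises two questions. Which neighborhoods allow the sample size to stay fixed? For the others, how much accuracy is lost?

Growing sample sizes are also the usual hypothesis for noisy annealing with a decreasing temperature; see Gelfand and Mitter (1989), Gutjahr and Pflug (1996), and Bouttier and Gavra (2019). Growth can be avoided by changing the method. Andradóttir (1996) draws candidates from the whole feasible set, Andradóttir (1999) pools past observations, and Alrefaei and Andradóttir (2001) compare observations with a stochastic ruler. Ceperley and Dewing (1999) correct the acceptance probability for normal noise of known variance.

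For the uncorrected rule, Nicholls, Fox, and Muir Watt (2012) identify an error of order $1/K$. Medina-Aguayo, Lee, and Roberts (2016) give stability conditions and examples in which noise makes the chain transient. The closest earlier tool that is uniform in $f$ is the entrywise perturbation theory of O'Cinneide (1993). It gives an error proportional to $n$, whatever the neighborhoods are.

We show that exactly one symmetric candidate distribution permits a fixed sample size for all $f$. For uniform candidates and moderate noise, we replace the factor $n$ by $\alpha\log(en/\alpha)$, where $\alpha$ is the largest number of states no two of which are neighbors. We then construct objective functions showing that this factor, including the logarithm, is needed for the family of neighborhoods used in the 1995 experiments.

Section 2 recalls the algorithm, and Section 3 states our results. Section 4 applies them to ring neighborhoods, and Section 5 concludes. The main proofs are in two appendices.

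## 2 THE CONSTANT TEMPERATURE ALGORITHM

The following assumption is in force throughout.

**Assumption 1** *The matrix $R$ on $\mathcal S$ is stochastic, symmetric, and irreducible, with zero diagonal. The temperature $T>0$ is constant.*

We call $x$ and $y$ *neighbors* if $R(x,y)>0$. This makes $\mathcal S$ a connected graph, and $\alpha$ is its independence number.

**Algorithm 1**

**Step 0:** *Choose $X_0\in\mathcal S$, and set $m=0$ and $X_0^*=X_0$.*

**Step 1:** *With $x=X_m$, draw $y$ from $R(x,\cdot)$.*

**Step 2:** *Form averages $\bar f(x)$ and $\bar f(y)$, each from $K_m$ new independent observations.*

**Step 3:** *Put $X_{m+1}=y$ with probability $\exp(-[\bar f(y)-\bar f(x)]^+/T)$, and $X_{m+1}=x$ otherwise.*

**Step 4:** *Increase $m$ by one. Let $X_m^*$ be the most frequent state among $X_0,\dots,X_m$, keeping the previous choice in case of a tie. Return to Step 1.*

**Theorem 1 (Alrefaei and Andradóttir 1995, 1999)** *If $K_m\to\infty$, then almost surely $X_m^*$ solves (1) for all large $m$.*

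From now on $K_m=K$ for all $m$. Write $\xi_{xy}$ for the error in $\bar f(y)-\bar f(x)$. Then $\{X_m\}$ is an irreducible Markov chain that moves from $x$ to $y\ne x$ with probability $R(x,y)a(x,y)$, where

$$a(x,y)=E\exp\left(-[f(y)-f(x)+\xi_{xy}]^+/T\right).$$

Let $\pi$ be its stationary distribution. By the ergodic theorem, almost surely $X_m^*$ maximizes $\pi$ for all large $m$.

**Definition 1** *The loss is $\ell(f)=\max\{f(x):x\text{ maximizes }\pi\}-\min f$.*

Thus $\limsup_m f(X_m^*)-\min f\le\ell(f)$ almost surely, with equality when $\pi$ has only one maximizer.

**Definition 2** *The noise level is $\eta=T\max\log E\,e^{\xi_{xy}/T}$, where the maximum is over ordered pairs of neighbors.*

For normal observations with variance $\sigma^2$, we have $\eta=\sigma^2/(KT)$. The same expression bounds $\eta$ for sub-Gaussian observations with variance proxy $\sigma^2$. Our baseline is the following variant of O'Cinneide's bound.

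**Proposition 1** *For every $f$, $\ell(f)\le(n-1)\eta$.*

## 3 THE ALGORITHM WITH A FIXED SAMPLE SIZE

Each result below uses one or both of the following assumptions. Both hold in the experiments of Alrefaei and Andradóttir (1995).

**Assumption 2** *All states have the same number of neighbors, and $R(x,\cdot)$ is uniform on the neighbors of $x$.*

**Assumption 3** *The law of $h(x,Y_x)-f(x)$ does not depend on $x$, and $0<\eta<\infty$.*

Under Assumption 3, we hold $R$, $T$, $K$, and the noise law fixed, and define

$$\Lambda=\sup_f\ell(f),\qquad M=e^{\eta/T}>1.$$

We first determine when the growth condition can be removed from Theorem 1.

**Theorem 2** *Suppose that Assumption 3 holds.*

*(a) If $R(x,y)=1/(n-1)$ for all $x\ne y$, then for every $f$, almost surely $X_m^*$ solves (1) for all large $m$.*

*(b) For every other $R$, there is an $f$ with a unique minimizer $x^*$ such that, almost surely, $X_m^*\ne x^*$ for all large $m$.*

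Part (a) is an analogue of the global search result of Andradóttir (1996). Part (b) applies even when all states are neighbors and $R$ is arbitrarily close to uniform.

Our main result bounds the loss. It allows the noise law to depend on the state.

**Theorem 3** *There is a universal constant $C$ with the following property. If Assumption 2 holds and $C\eta\log(en/\alpha)\le T$, then for every $f$,*

$$\ell(f)\le C\eta\,\alpha\log(en/\alpha).$$

The proof bounds the mean length of an electrical current in terms of $\alpha$. Such lengths were studied by Schild, Rao, and Srivastava (2018), who average over adjacent terminals; here we need a bound for every pair of terminals. The quantity $\alpha\log(en/\alpha)$ also occurs for bandit problems with graph feedback (Alon et al. 2017).

For a matching lower bound we use the following subgraphs.

**Definition 3** *A chain of cliques consists of distinct states $v_0,\dots,v_r$, with $r\ge2$, and cliques $Q_i\supseteq\{v_{i-1},v_i\}$, $1\le i\le r$, such that*

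1. *$Q_i\cap Q_{i+1}=\{v_i\}$, and nonconsecutive cliques are disjoint;*
2. *any two neighbors in $\bigcup_iQ_i$ belong to a common $Q_i$; and*
3. *$Q_r=\{v_{r-1},v_r\}$.*

**Theorem 4** *Under Assumptions 2 and 3, every chain of cliques satisfies*

$$\Lambda\ \ge\ T\sum_{i=1}^{r-1}\log B_{|Q_i|-1}-\eta,\qquad\text{where}\quad B_k=\prod_{j=1}^k\left(1+\frac{M-1}{j}\right).\tag{2}$$

*More precisely, for every positive $\gamma$ below the right side of (2), there is an $f$ for which $X_m^*\to v_r$ almost surely and $f(v_r)=\min f+\gamma$.*

Since $B_1=M$, an induced path with $s\ge3$ states gives $\Lambda\ge(s-3)\eta$. For example, the cube $\{0,1\}^d$ has induced cycles containing a fixed positive fraction of its vertices (see Abbott and Katchalski 1988). With Proposition 1, this shows that $\Lambda$ has order $2^d\eta$ for single-bit moves and large $d$.

## 4 APPLICATION TO RING NEIGHBORHOODS

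Let $\mathcal S$ be the integers modulo $n$, and draw candidates uniformly from

$$N(x)=\{x\pm1,\dots,x\pm k\}.\tag{3}$$

Write $H_k=\sum_{j\le k}1/j$.

**Corollary 1** *Suppose that Assumption 3 holds, the neighborhoods are given by (3), and $n>5k$.*

*(a) We have $\Lambda\ge\eta nH_k/(4k)$.*

*(b) If $C\eta\log(2e(k+1))\le T$, then $\Lambda\le2C\eta nH_k/k$.*

*(c) If $\eta\ge2T\log k$, then $\eta n/8\le\Lambda\le\eta n$.*

**Proof.** Let $t=\lfloor(n-k-1)/(2k)\rfloor$. Then $t\ge2$ and $n\le2kt+3k\le4kt$. For $j=0,\dots,t-1$, take the two cliques

$$\{2kj,\ 2kj+1,\dots,2kj+k\},\qquad\{2kj+k,\ 2kj+2k\}.$$

These form a chain of cliques, because $n-2kt>k$ excludes edges around the back of the ring. Theorem 4 gives

$$\Lambda\ge tT\log B_k+(t-2)\eta\ge \frac{n}{4k}\,T\log B_k.$$

Part (a) follows from $1+(M-1)/j\ge M^{1/j}$. In (c) we have $M\ge k^2$, so $B_k\ge(M/k)^k\ge M^{k/2}$; the upper bound is Proposition 1.

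For (b), note that $\alpha=\lfloor n/(k+1)\rfloor\ge n/(2(k+1))$, so Theorem 3 applies. Since $s\log(en/s)$ increases on $(0,n]$,

$$\alpha\log(en/\alpha)\le\frac{n}{k+1}\log(e(k+1))\le\frac{2nH_k}{k}.\qquad\blacksquare$$

Now take normal noise and a tolerance $0<\delta\le Tn/(4k)$. Since $\delta\le\alpha T$, Theorem 3 and the last display show that $K\ge2C\sigma^2nH_k/(kT\delta)$ guarantees $\Lambda\le\delta$. By (a), every $K<\sigma^2nH_k/(4kT\delta)$ fails to do so. Apart from rounding, the required sample size therefore has exact order

$$\frac{\sigma^2}{T\delta}\cdot\frac{n\log(2k)}{k}.$$

Induced paths alone cannot produce the logarithm, because they have at most $2\alpha$ states.

Part (c) shows that, at low temperatures, widening the neighborhoods within the range $k<n/5$ improves the worst case by at most a constant factor. It also shows that the condition on $\eta$ in Theorem 3 cannot be deleted.

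The 1995 experiments have $n=10$, $k\in\{1,2\}$, and noise uniform on $[-0.5,0.5]$. For this noise,

$$\eta=2KT\log\left(2KT\sinh\frac1{2KT}\right).$$

When $k=1$, the states $1,\dots,9$ form an induced path, so $6\eta\le\Lambda\le9\eta$. When $k=2$, the states $1,2,4,5,7,8$ form one, so $3\eta\le\Lambda\le9\eta$. Table 1 evaluates $\eta$ at the two temperatures used in those experiments.

Table 1: The noise level $\eta$ for noise uniform on $[-0.5,0.5]$

| $K$ | $T=0.1$ | $T=1$ |
|---|---|---|
| 1 | 0.539 | 0.083 |
| 2 | 0.354 | 0.042 |
| 5 | 0.161 | 0.017 |
| 10 | 0.083 | 0.008 |

## 5 CONCLUSION

Under Assumption 3, the condition $K_m\to\infty$ in Theorem 1 can be replaced by a constant sample size only for uniform global search. For uniform local search with moderate noise, the independence number controls the loss, and rings show that our bound has the right order.

These results concern the limit of Algorithm 1 and say nothing about its running time. Our examples use large differences in $f$, and the constant $C$ given by the proof is large. For rings, we have not determined the order of $\Lambda$ between the ranges (b) and (c) of Corollary 1.

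## APPENDIX A: PROOFS OF THEOREMS 2 AND 4

Under Assumption 3, all the $\xi_{xy}$ have the law of one symmetric variable $\xi$. We write $a(x,y)=a(f(y)-f(x))$, where $a$ is positive, continuous, and nonincreasing. Since $P(\xi\ge0)\ge1/2$, we have $a(s)<a(-s)$ for $s>0$. By monotone convergence, as $s\to\infty$,

$$a(-s)\to1,\qquad e^{s/T}a(s)=E\min(e^{s/T},e^{-\xi/T})\to M.\tag{4}$$

By the *chain restricted to* $U\subseteq\mathcal S$ we mean the chain on $U$ in which moves out of $U$ are rejected.

**Lemma 1** *Let $U$ induce a connected subgraph. Fix $f$ on $U$, and put $f=W$ elsewhere. As $W\to\infty$, $\pi$ converges to the stationary distribution of the chain restricted to $U$.*

**Proof.** The transition matrices converge to a matrix whose only closed communicating class is $U$, and which agrees on $U$ with the restricted chain. Every limit point of $\pi$ is stationary for this matrix. $\blacksquare$

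**Proof of Theorem 2.** (a) Cancel $1/(n-1)$ from the balance equation at $x$ and add $\pi(x)a(0)$ to both sides. This gives

$$\pi(x)=\frac{\sum_{z\in\mathcal S}\pi(z)\,a(f(x)-f(z))}{\sum_{z\in\mathcal S}a(f(z)-f(x))}.$$

Suppose $s=f(y)-f(x)>0$. Replacing $x$ by $y$ does not increase the numerator, and it does not decrease any term of the denominator. The terms $z=x,y$ of the denominator change from $a(0)+a(s)$ to the larger value $a(-s)+a(0)$. Hence $\pi(x)>\pi(y)$, and every maximizer of $\pi$ is optimal.

(b) We claim that there are distinct states $x,y,z,z'$ with

$$R(z,z')>0,\qquad R(x,z)R(y,z')\ne R(x,z')R(y,z).\tag{5}$$

Suppose not. Then for any neighbors $z,z'$, the nonnegative vectors $R(\cdot,z)$ and $R(\cdot,z')$ on $\mathcal S\setminus\{z,z'\}$ are linearly dependent. Both sum to $1-R(z,z')$, so they are equal. Thus neighbors have the same other neighbors, and the connected graph is complete. The same equalities then make $R$ uniform, contrary to hypothesis.

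By (5), $U=\{x,y,z,z'\}$ is connected. Let $\rho(s)=a(s)/a(-s)$. By (4), $e^{s/T}\rho(s)\to M>1$, so we can fix $s>0$ with $\rho(2s)\ne\rho(s)^2$. Put

$$f(x)=f(y)=0,\qquad f(z)=s,\qquad f(z')=2s.$$

Suppose the chain restricted to $U$ has a stationary measure $\mu$ with $\mu(x)=\mu(y)=1$. Set

$$A=a(s)-\mu(z)a(-s),\qquad A'=a(2s)-\mu(z')a(-2s).$$

Balance at $x$ and at $y$ gives

$$R(x,z)A+R(x,z')A'=0,\qquad R(y,z)A+R(y,z')A'=0.$$

By (5), $A=A'=0$. So $\mu(z)=\rho(s)$ and $\mu(z')=\rho(2s)$, and no edge at $x$ or $y$ carries a net flow. Balance at $z$ now gives $\mu(z')=\mu(z)\rho(s)$, which contradicts the choice of $s$.

Therefore $x$ and $y$ have different stationary probabilities; say that of $y$ is larger. By Lemma 1, $\pi(y)>\pi(x)$ for large $W$. By continuity, this persists after a small increase in $f(y)$. Then $x$ is the unique minimizer of $f$, and it does not maximize $\pi$. $\blacksquare$

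**Proof of Theorem 4.** Let $U=\bigcup_iQ_i$. List $U\setminus\{v_r\}$ clique by clique, starting with $v_0$ and placing $v_i$ last in $Q_i$. Give these states the values $0,s,2s,\dots$ in order, and put $f(v_r)=\gamma$. Let $\mu$ be stationary for the chain restricted to $U$, and put $g(x)=\mu(x)e^{f(x)/T}$.

Stationary measures of the chains restricted to the separate $Q_i$ can be scaled to agree at the shared states. The combined measure satisfies every balance equation on $U$. By uniqueness, $\mu$ is stationary on each $Q_i$ separately.

Fix $i<r$. List $Q_i$ in increasing order of $f$ as $y_1,\dots,y_{k+1}$, and put $g_j=g(y_j)/g(y_1)$. Under Assumption 2, the balance equations are

$$g_j\sum_{l\ne j}a((l-j)s)=\sum_{l\ne j}g_l\,e^{(j-l)s/T}a((j-l)s).$$

By (4), as $s\to\infty$ the equations for $j=2,\dots,k+1$ converge to the nonsingular triangular system

$$(j-1)g_j=M\sum_{l<j}g_l,\qquad g_1=1.$$

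Their solutions therefore converge as well. In the limit, $g_{j+1}=g_j(1+(M-1)/j)$, so $g(v_i)/g(v_{i-1})\to B_k$.

On the last edge, detailed balance and (4) give $g(v_r)/g(v_{r-1})\to1/M$. Hence

$$\frac{\mu(v_r)}{\mu(v_0)}\to\frac{e^{-\gamma/T}}{M}\prod_{i<r}B_{|Q_i|-1}>1,$$

while $\mu(x)/\mu(v_0)\to0$ for $x\in U\setminus\{v_0,v_r\}$. Choose $s$ large, and then choose $W$ large in Lemma 1. Now $v_0$ is the unique minimizer of $f$, and $v_r$ is the unique maximizer of $\pi$. $\blacksquare$

## APPENDIX B: PROOFS OF PROPOSITION 1 AND THEOREM 3

We may assume $\varepsilon=\eta/T<\infty$. Put

$$u=\log\pi+f/T,\qquad D=\max u-\min u.$$

If $\pi(y)\ge\pi(x)$, then $f(y)-f(x)\le T(u(y)-u(x))$. Thus

$$\ell(f)\le TD.\tag{6}$$

Assume $D>0$, and let $x_-$ and $x_+$ minimize and maximize $u$.

### B.1 An Electrical Representation

We treat the failure of detailed balance as a set of batteries in a network. This viewpoint goes back to Schnakenberg (1976). The logarithmic mean is used as in Maas (2011).

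For neighbors $x,y$, let $d=(f(y)-f(x))/T$ and $\zeta=\xi_{xy}/T$. Then

$$a(y,x)=e^{d}E\left[e^{\zeta}e^{-[d+\zeta]^+}\right]\le e^{d+\varepsilon}a(x,y),$$

because an increasing and a nonincreasing function of $\zeta$ have nonpositive covariance. So the antisymmetric function $b(x,y)=d+\log(a(x,y)/a(y,x))$ satisfies $|b|\le\varepsilon$.

Let $F(x,y)=\pi(x)R(x,y)a(x,y)$, and define the symmetric conductance

$$c(x,y)=\int_0^1F(x,y)^\theta F(y,x)^{1-\theta}\,d\theta.$$

Since $\log(F(x,y)/F(y,x))=u(x)-u(y)+b(x,y)$, the net flow $J(x,y)=F(x,y)-F(y,x)$ satisfies

$$J(x,y)=c(x,y)\,[u(x)-u(y)+b(x,y)].\tag{7}$$

By stationarity, $J$ has zero total outflow at every vertex.

The next observations apply to any finite connected network, with parallel edges allowed, on which (7) defines such a flow and $|b|\le\varepsilon$. Send a unit electrical current from $x_-$ to $x_+$. Let $\phi$ be its potential, signed so that it increases along the current. For an edge $e$, let $\Delta(e)$ be the absolute difference of $\phi$ across $e$, and put

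$$i(e)=c(e)\Delta(e),\qquad L=\sum_ei(e).$$

Orient each edge along the current. The sum of $J(x,y)(\phi(y)-\phi(x))$ over the edges is zero, so (7) gives

$$D=\sum_{e=(x,y)}i(e)\,[u(y)-u(x)]=\sum_ei(e)b(e)\le\varepsilon L.\tag{8}$$

We use the standard random path of an acyclic flow (see Lyons and Peres 2016). Start at $x_-$, and leave each vertex along an outgoing edge chosen with probability proportional to its current. The potential increases strictly along this path, and the path ends at $x_+$. By induction in the order of $\phi$, it uses $e$ with probability $i(e)$. Hence $L$ is its expected number of steps.

In the original network, $L\le n-1$. With (6) and (8), this proves Proposition 1. $\blacksquare$

### B.2 A Modified Network

Now suppose that Assumption 2 holds and $\varepsilon\le1$. Rescale $F$ and $c$ by the common degree, so that $F(x,y)=\pi(x)a(x,y)$.

Let $\nu=\lfloor D\rfloor$. Choose $\nu$ cut values, none of them a value of $u$, that divide $[\min u,\max u]$ into intervals of length at most one. Regard each edge as a wire along which $u$ varies linearly, and subdivide it wherever $u$ equals a cut value. A piece that is a fraction $\theta$ of its wire receives conductance $c/\theta$ and battery $\theta b$. For each cut value, merge all its subdivision points into one vertex, called a *hub*.

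By (7), every piece carries the same flow $J$ as its wire. So (8) holds in the modified network, to which all notation now refers. Every path from $x_-$ to $x_+$ passes through all $\nu$ hubs.

Call a neighbor $y$ of $z\in\mathcal S$ *better* if $f(y)\le f(z)$. We need two facts.

**(i)** *An uncut edge at $z$ has conductance at most $8\pi(z)$.*

Indeed, $F(z,y)\le\pi(z)$, and $F(y,z)\le e^2F(z,y)$ because $|u(z)-u(y)|\le1$.

**(ii)** *If $y$ is a better neighbor of $z$, the piece of the wire $zy$ that touches $z$ has conductance at least $\pi(z)/12$.* (An uncut wire counts as one piece.)

To see this, note that Jensen's inequality gives

$$a(z,y)\ge\frac1{E\,e^{[\xi_{zy}]^+/T}}\ge\frac1{1+e^\varepsilon}\ge\frac14.$$

Put $w=|u(z)-u(y)|$. Then

$$c(z,y)\ge F(z,y)\int_0^1e^{-\theta(w+1)}d\theta\ge\frac{\pi(z)}{4(w+2)}.$$

Since $u$ changes by at most one on a piece, its conductance is at least $\max(1,w)\,c(z,y)$. Now use $\max(1,w)\ge(w+2)/3$.

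### B.3 Two Estimates for the Current

Let $p(x)$ be the probability that the random path visits $x$. Then $\sum_xp(x)=L+1\le2L$. Hubs and the two terminals have $p=1$. At a nonterminal vertex $z$, the currents on the incident edges sum to $2p(z)$.

**Lemma 2** *Let $z\in\mathcal S$ be nonterminal, and let $e$ be an uncut edge at $z$ with $i(e)>0$. There are at most $192\,p(z)/i(e)$ better neighbors $y$ of $z$ for which the piece of $zy$ touching $z$ has potential difference at least $\Delta(e)$.*

**Proof.** By (ii) and (i), each such piece carries current at least $\pi(z)\Delta(e)/12\ge i(e)/96$. $\blacksquare$

For an uncut edge $e=(x,y)$ with $i(e)>0$, put $q(e)=p(x)p(y)/i(e)$.

**Lemma 3** *For every $A>0$,*

$$\sum_{e:\,q(e)>A}i(e)\le4L/\sqrt A.$$

**Proof.** For $e=(x,y)$ oriented along the current, let $\mu(e)$ be the sum of $p(z)$ over all $z$ with $\phi(x)<\phi(z)\le\phi(y)$. These potential intervals are disjoint along any one path, so $\sum_ei(e)\mu(e)\le2L$. Edges with $\mu(e)>\sqrt A$ therefore contribute at most $2L/\sqrt A$.

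For fixed $x$, consider the uncut edges $(x,y)$ with $\mu\le\sqrt A$. Their endpoints $y$ are distinct, and all lie in the interval of the edge with the largest $\phi(y)$. So their values $p(y)$ sum to at most $\sqrt A$. If $q(e)>A$, then $i(e)<p(x)p(y)/A$. These edges thus contribute at most $\sum_xp(x)/\sqrt A\le2L/\sqrt A$. $\blacksquare$

### B.4 Dividing the Path into Arches

For $p(x)>0$, define the *class* of $x$ to be the integer $j(x)\ge0$ with

$$2^{-j(x)-1}<p(x)\le2^{-j(x)}.$$

Given a realization of the path, define its *arches of level $j\ge0$* to be the following stretches.

1. Every stretch whose two ends have class at most $j$, and whose interior is nonempty and consists of vertices of class greater than $j$.
2. The two-step stretches obtained by pairing off consecutive steps in each maximal run of vertices of class $j$, leaving at most one step of the run unpaired.

Arches of the same level share no step. In both types, the ends have class at most $j$ and the interior vertices have $p\le2^{-j}$.

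Let $N_1$ and $N_2$ count the two types over all levels. Both terminals have class zero, so every step that changes class is the first or last step of an arch of type 1. There are at most $2N_1$ such steps. The other steps form at most $2N_1+1$ runs, so there are at most $2N_2+2N_1+1$ of them. Therefore

$$L\le1+4E[N_1+N_2].\tag{9}$$

Put $j_0=\lceil\log_2(n/\alpha)\rceil+1$, so that $1\le j_0\le2\log(en/\alpha)$. We count the arches in four groups.

**High levels.** An arch of level $j\ge j_0$ has an interior vertex with $p\le2^{-j}<1$. This vertex lies in $\mathcal S$ and is interior to no other arch of that level. So the expected number of these arches is at most $\sum_{j\ge j_0}n2^{-j}\le\alpha$.

**Arches containing a hub.** Each hub lies in at most two arches of each level. So at most $2\nu j_0$ arches below level $j_0$ contain a hub.

For each remaining arch, let $e$ be whichever of its first and last steps has the smaller $\Delta$, taking the first in case of a tie. This edge is uncut. It joins an end $x$ of the arch to an interior vertex $z$, which we call the *marker*. Fix $A=112^2$. An arch of level $j$ is *bad* if $q(e)>A\,2^{j-j(x)}$, and *good* otherwise.

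**Bad arches.** The class $j(x)$ is the smaller of the classes of the endpoints of $e$. So on a given path, an arch is determined by $e$ and the integer $l=j-j(x)\ge0$. By Lemma 3, the expected number of bad arches is at most

$$\sum_{l\ge0}\frac{4L}{\sqrt{A2^l}}\le\frac{14L}{\sqrt A}=\frac L8.$$

**Good arches.** Fix a level $j<j_0$. For $z\in\mathcal S$, let $\lambda(z)$ be the probability that $z$ is the marker of a good arch of level $j$. Then $\lambda(z)\le2^{-j}$, and $G=\sum_z\lambda(z)$ is the expected number of these arches.

The *span* of an arch is the open interval between the potentials of its ends. Consider a good arch, with $e,x,z$ as above. By the choice of $e$, its span contains

$$(\phi(z)-\Delta(e),\ \phi(z)+\Delta(e)).$$

The span contains the potential of no hub, because the path visits every hub, $\phi$ increases strictly along the path, and the arch has no hub.

Let $y$ be a better neighbor of $z$ whose potential is outside the span. The piece of $zy$ touching $z$ ends at $y$ or at a hub. In either case, its potential difference is at least $\Delta(e)$. By Lemma 2, the number of such $y$ is at most

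$$\frac{192\,p(z)}{i(e)}=\frac{192\,q(e)}{p(x)}\le384A\,2^j.$$

Consequently,

$$\sum_{y\text{ a better neighbor of }z}\lambda(y)\ \le\ 384A+\sum_{y:\ \phi(y)\text{ in the span}}\lambda(y).$$

Sum this over the good arches of level $j$, whose spans are disjoint, and take expectations. Of any two neighbors, at least one is a better neighbor of the other. Hence, summing over the edges of the original graph,

$$\sum_{\{y,z\}}\lambda(y)\lambda(z)\le(384A+1)G.$$

The theorem of Motzkin and Straus (1965), applied to the complement graph, states that for every $\lambda\ge0$,

$$\frac1\alpha\Big(\sum_z\lambda(z)\Big)^2\le\sum_z\lambda(z)^2+2\sum_{\{y,z\}}\lambda(y)\lambda(z).$$

Since $\sum_z\lambda(z)^2\le G$, we obtain $G\le(768A+3)\alpha$.

### B.5 Completion of the Proof

Substituting the four counts in (9) gives

$$L\le1+4\alpha+8\nu j_0+\frac L2+4(768A+3)\alpha j_0.$$

Since $\nu\le D$, there is a universal constant $C_0\ge1$ with $L\le C_0(\alpha+D)\log(en/\alpha)$. By (8),

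$$D\le C_0\varepsilon(\alpha+D)\log(en/\alpha).$$

Take $C=2C_0$. The hypothesis of Theorem 3 ensures both $\varepsilon\le1$ and $C_0\varepsilon\log(en/\alpha)\le1/2$. Hence $D\le C\varepsilon\alpha\log(en/\alpha)$, and (6) proves Theorem 3. $\blacksquare$
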